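\documentclass{amsart}

\usepackage{hyperref}
\usepackage{mathtools}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand\rset{\mathbb{R}}
\newcommand\PR{\mathcal{P}(\mathbb{R})}
\newcommand\M{\mathcal{M}}
\newcommand\A{\mathcal{A}_g}

\begin{document}

\title[Fr\'echet barycenters and convex families in $\PR$]
{Fr\'echet Barycenters and Convex Families\\ of Measures on the Real Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let barycenters of probability measures on~$\rset$ be taken with respect to the transportation cost generated by a strictly convex function~$g$.
We ask which weakly closed, translation-invariant families of measures are preserved by this averaging.
We describe all of them when the range of $g'''/g''$ is unbounded, classify the scale-invariant ones for every~$g$, and prove that iterated barycenters of Gaussian measures are dense in~$\PR$ if and only if $g'$ is neither convex nor concave.
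\end{abstract}

\maketitle

\section{Introduction}

Distributions were averaged quantile by quantile long before this was related to mass transportation: psychologists trace the practice to a 1912 study of S.~Vincent~\cite{Vi}.
Its attraction is that it preserves shape.
A mixture of normal distributions may have many modes, but their quantile average is normal, and any other location--scale family is preserved in the same way \cite{TR,Ge}.

M.~Agueh and G.~Carlier \cite{AC} identified the quantile average as the barycenter for the quadratic transportation cost.
A.~Kroshnin and A.~Sobolevski \cite{KS} replaced the square with any strictly convex function $g \ge 0$ vanishing at the origin.
In terms of quantile functions $q_\mu$, $q_\nu$ their cost is
\[
	J(\mu, \nu) = \int_0^1 g\bigl(q_\mu(t) - q_\nu(t)\bigr)\, dt .
\]
They showed that the minimizer of $\sum_i \lambda_i J(\mu_i, \cdot)$, the \emph{Fr\'echet barycenter}, is obtained by applying to the quantiles the \emph{$g$-mean}
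\begin{equation}
	\label{eq:mean}
	m^\lambda(x_1, \dots, x_n) := \arg\min_{y\in\rset} \sum_{1\le i\le n} \lambda_i g(x_i - y).
\end{equation}

In this paper we ask what this averaging preserves.
Call a family of measures \emph{$g$-convex} if it contains all barycenters of its members.
We consider \emph{location families}, which are weakly closed and invariant under translations, and \emph{shape families}, which are moreover invariant under dilations.
The symmetric, the unimodal, and the log-concave distributions are examples of shape families.

The answer is expressed through the exponential means
\begin{equation}
	\label{eq:exp}
	E_k^\lambda(x_1, \dots, x_n) := \frac1k \log \sum_{1\le i\le n} \lambda_i e^{kx_i},
\end{equation}
where $E_0$ is the arithmetic mean, $E_{+\infty} = \max$, and $E_{-\infty} = \min$.
Let $I_g \subset [-\infty, +\infty]$ be the closure of the range of $g'''/g''$; Definition~\ref{def:range} gives this a meaning for nonsmooth~$g$.
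We start from a result on scalar averaging: \emph{the mean $E_k$ can be approximated by compositions of $g$-means and translations if and only if $k \in I_g$} (Theorem~\ref{thm:scalar}).

Thus a $g$-convex location family is convex in each of the coordinates $e^{kq}$, $k\in I_g$, at once (Theorem~\ref{thm:necessary}).
Unless $I_g$ is a point, this leaves no parametric models other than those obtained by piecewise shifts of one measure (Theorem~\ref{thm:dimension}).
\emph{When $I_g$ is unbounded, this necessary condition is also sufficient, and all $g$-convex location families are given by explicit inequalities between quantiles} (Theorem~\ref{thm:unbounded}).
Sufficiency can fail for every bounded interval other than a point (Theorem~\ref{thm:bounded}).

For shape families we obtain a complete answer for all costs (Theorem~\ref{thm:shape}).
The quadratic cost preserves all families that are convex in the quantiles.
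Any other cost with convex derivative preserves exactly the constraints of skewness to the right, which say that a quantile does not exceed an average of quantiles; a concave derivative gives the opposite inequalities.
\emph{The remaining costs preserve no constraint except the presence of atoms at prescribed quantile levels.}

This loss of shape does not depend on rescaling the intermediate results: \emph{iterated barycenters of Gaussian measures are weakly dense in the space $\PR$ of all probability measures if and only if $g'$ is neither convex nor concave} (Theorem~\ref{thm:dense}).
Among even costs the square is the only exception.
The Gaussians can be replaced with any atomless location--scale family, and under the growth condition of~\cite{KS} the approximation also holds with respect to~$J$ (Theorem~\ref{thm:strong}).

The closest recent work is that of M.~Zobel and A.~Munk \cite{ZM}, who study preservation of log-concavity and related notions of unimodality by quadratic barycenters on the line; see also \cite{Al} for location--scatter families in~$\rset^d$.
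They show by examples that for other power costs a barycenter of uniform distributions need not be unimodal.
Our results replace such examples with a classification that covers all shape constraints and all strictly convex costs.

For $g(x) = |x|^p$ the question is close to that of describing the \emph{optimal sets} of B.~Beauzamy and B.~Maurey \cite{BM} in~$L^p$.
W.~Davis and P.~Enflo \cite{DE} found that in $\ell_p$, $p \ne 2$, these sets are cut out by inequalities involving two coordinates at a time; see \cite{En,KL} for $L^p$ and for Musielak--Orlicz norms.
For power costs, the first case of Theorem~\ref{thm:unbounded} is a version of their phenomenon, and we do not claim it as new.
That theory concerns norms, whereas the cost $J$ is in general not homogeneous, and it is this that brings in the interval~$I_g$.
On the other hand, we rely on translation invariance throughout.

Here is the plan of the paper.
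Section~\ref{sec:basic} recalls the construction of barycenters and fixes the terminology.
The central result on scalar means is proved in Section~\ref{sec:scalar}.
It is applied to location families in Section~\ref{sec:location} and to shape families and weak density in Section~\ref{sec:shape}.
Section~\ref{sec:strong} deals with density with respect to~$J$.
A technical estimate used in Section~\ref{sec:location} is proved in the Appendix.

\section{Basic facts on Fr\'echet barycenters on the real line}
\label{sec:basic}

Throughout, $g\colon \rset\to[0, +\infty)$ is strictly convex and $g(0) = 0$, so that $g(x) \to +\infty$ as $|x|\to\infty$.
No smoothness is assumed, and $g'$ denotes the right derivative.
Weights are nonnegative and sum to~$1$; when they are omitted from the notation, they are equal.

We identify a measure $\mu\in\PR$ with its left-continuous quantile function $q = q_\mu$ on $(0, 1)$ and write $q(t+)$ for the right limit.
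Convergence $q_n\to q$ on a dense subset of $(0,1)$ implies weak convergence of the measures.
In turn, weak convergence implies that for all~$t$
\begin{equation}
	\label{eq:weak}
	q(t) \le \liminf q_n(t) \le \limsup q_n(t+) \le q(t+).
\end{equation}
A continuous function $\Phi\colon\rset^n\to\rset$ that is nondecreasing in each variable acts on measures by $(q_1, \dots, q_n)\mapsto\Phi(q_1, \dots, q_n)$.
By \eqref{eq:weak} this action is weakly continuous.
In particular, if a family is closed under~$\Phi$, then so is its weak closure.

We need the following facts from \cite[Theorem~1 with its proof, and Lemma~3]{KS}.

\addtocounter{theorem}{-1}
\begin{theorem}
	The mean \eqref{eq:mean} is well defined, jointly continuous in the points and the weights, and nondecreasing in each~$x_i$.
	If $\sum_i\lambda_i J(\mu_i, \cdot)$ is not identically infinite, its unique minimizer has the quantile function $m^\lambda(q_{\mu_1}, \dots, q_{\mu_n})$.
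\end{theorem}

We take the latter formula as the definition of the barycenter of arbitrary measures.
Since compactly supported measures are weakly dense, this is the only weakly continuous extension.

\begin{definition}
	A family $\M\subset\PR$ is \emph{$g$-convex} if it is closed under all the means~$m^\lambda$.
	A \emph{location family} is a nonempty weakly closed family invariant under $q\mapsto q + c$ for all $c\in\rset$.
	A \emph{shape family} is a location family invariant under $q\mapsto\sigma q$ for all $\sigma > 0$.
\end{definition}

\begin{definition}
	An \emph{expression} is a function on $\rset^n$ obtained from the coordinate functions by finitely many applications of $g$-means and additions of constants.
	The set of pointwise limits of expressions, for all~$n$, is denoted by~$\A$.
\end{definition}

Every $\Phi\in\A$ is nondecreasing and satisfies $\Phi(x_1 + c, \dots, x_n + c) = \Phi(x) + c$.
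Therefore
\begin{equation}
	\label{eq:lip}
	|\Phi(x) - \Phi(y)| \le \max_i |x_i - y_i| .
\end{equation}
It follows that pointwise convergence in $\A$ is locally uniform, and that $\A$ is closed under pointwise limits and under composition.
A $g$-convex location family is closed under expressions and weak limits, hence under every $\Phi\in\A$.

\section{Exponential means generated by a convex cost function}
\label{sec:scalar}

For a smooth compactly supported probability density $\rho$ set
\[
	g_\rho(x) := \int g(x + c)\,\rho(c)\, dc, \qquad k(\rho) := \frac{g_\rho'''(0)}{g_\rho''(0)} .
\]
Here $g_\rho'' > 0$ everywhere, because the measure $g''$ charges every open interval.
The densities $\rho$ form a convex set, so the values $k(\rho)$ fill an interval.

\begin{definition}
	\label{def:range}
	The closure of this interval in $[-\infty, +\infty]$ is denoted by $I_g = [k_-, k_+]$.
\end{definition}

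If $g\in C^3$ and $g'' > 0$, then $k(\rho)$ is a weighted average of $g'''/g''$, and $I_g$ is the closure of the range of this ratio.
Up to sign, the ratio is Pratt's index of risk aversion \cite{Pr} of the function~$g'$.
Here are some examples:
\[
	\begin{array}{l|l}
		g(x) & I_g \\ \hline
		x^2 & \{0\} \\
		e^{kx} - 1 - kx,\quad k\ne0 & \{k\} \\
		\cosh x - 1 & [-1, 1] \\
		x^2 + x^4 & [-\sqrt6, \sqrt6] \\
		a x_+^2 + b x_-^2,\quad a > b > 0 & [0, +\infty] \\
		|x|^p,\quad p > 1,\ p\ne2 & [-\infty, +\infty]
	\end{array}
\]
If $I_g = \{k\}$, then $g''' = kg''$ in the sense of distributions.
Hence $g$ is a multiple of a cost in one of the first two rows, and $m^\lambda = E_k^\lambda$.
These are the translation-equivariant quasi-arithmetic means of M.~Nagumo~\cite{Na}.

Replacing $g(x)$ with $g(-x)$ reflects the means, the barycenters, and the interval~$I_g$.
We use this to omit the proofs of mirror statements.
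We also put $e_k(x) := (e^{kx} - 1)/k$ and $e_0(x) := x$, so that $E_k^\lambda(x) = e_k^{-1}\bigl(\sum_i\lambda_i e_k(x_i)\bigr)$ for finite~$k$.

\begin{theorem}
	\label{thm:scalar}
	If $k\in I_g$, then $E_k^\lambda\in\A$ for all weights~$\lambda$.
	If $k\in[-\infty, +\infty]\setminus I_g$, then the mean $E_k(x, y)$ does not belong to~$\A$.
\end{theorem}

We first prove three lemmas.
The first one shows that the cost can be smoothed and that any point can be made to play the role of its minimum.

\begin{lemma}
	\label{lm:smooth}
	For every $\rho$ there is a function $M\in\A$ of two variables such that
	\begin{equation}
		\label{eq:taylor}
		M(-d, d) = \tfrac12 k(\rho)\, d^2 + O(|d|^3), \qquad d\to0 .
	\end{equation}
\end{lemma}

\begin{proof}
	Approximate $\rho(c)\,dc$ weakly by finitely supported probability measures $\sum_l\rho_l\delta_{c_l}$ carried by a fixed compact set.
	The $g$-mean of the points $x_i + c_l$ with the weights $\lambda_i\rho_l$ is an expression in~$x$.
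	The convex function that it minimizes converges pointwise to $\sum_i\lambda_i g_\rho(x_i - \cdot)$.
	The limit has a unique minimizer, so the minimizers converge.
	Thus all $g_\rho$-means belong to~$\A$.

	Put $H := g_\rho' - g_\rho'(0)$.
	Since $H' > 0$ and $H(0) = 0$, the equation
	\begin{equation}
		\label{eq:M}
		H(x - z) + H(y - z) = 0
	\end{equation}
	has a unique root $z = M(x, y)$, which is a smooth function of $(x, y)$.
	Differentiating \eqref{eq:M} twice at $x = -d$, $y = d$, $d = 0$ gives \eqref{eq:taylor}.

	It remains to check that $M\in\A$.
	The function $g_\rho'$ takes both signs, so there are $c\in\rset$ and $0 < \theta < 1$ such that $\theta g_\rho'(0) + (1 - \theta)g_\rho'(c) = 0$.
	Let $S(z)$ be the $g_\rho$-mean of $x$, $y$, $z + c$ with the weights $\theta/2$, $\theta/2$, $1 - \theta$.
	The equality $S(z) = z$ means that
	\[
		\tfrac\theta2 g_\rho'(x - z) + \tfrac\theta2 g_\rho'(y - z) + (1 - \theta) g_\rho'(c) = 0,
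	\]
	which is equivalent to \eqref{eq:M}.
	Hence $M(x, y)$ is the only fixed point of the nondecreasing $1$-Lipschitz map~$S$.
	The iterates $S^n(x)$ are monotone and bounded, so they converge to this fixed point.
	Each iterate belongs to $\A$ as a function of $(x, y)$.
\end{proof}

The next lemma turns the expansion \eqref{eq:taylor} into an exact exponential mean.
We use $M$ as a finite difference scheme for a viscous Hamilton--Jacobi equation and apply the Hopf--Cole transformation.
Convergence of monotone schemes is a standard principle \cite{BS}, and S.~Chatterjee \cite{Ch} showed that this particular equation is their universal limit under symmetry and translation equivariance.
The case we need has a short direct proof.

\begin{lemma}
	\label{lm:heat}
	For $k = k(\rho)$ and all weights $\lambda$ we have $E_k^\lambda\in\A$.
\end{lemma}

\begin{proof}
	Exponential means of $n$ points are compositions of those of two points, so let $\lambda = (1 - s_0, s_0)$.
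	Fix $x$, $y$ and join them by the continuous path $\gamma(s) := m^{(1 - s, s)}(x, y)$, $0\le s\le1$.
	For an integer $N \ge 2$ define
	\[
		z_j^0 = \gamma(j/N), \qquad z_0^n = x, \qquad z_N^n = y, \qquad
		z_j^{n + 1} = M(z_{j - 1}^n, z_{j + 1}^n)\quad (0 < j < N),
	\]
	with $M$ from Lemma~\ref{lm:smooth}.
	Each $z_j^n$ belongs to $\A$ as a function of $(x, y)$.

	Let $\epsilon > 0$ and $\ell(s) := (1 - s)e_k(x) + s e_k(y)$.
	The continuous function $e_k(\gamma) - \ell$ vanishes at $0$ and~$1$, so it is a uniform limit of sine polynomials.
	We can therefore choose a finite sum
	\[
		w(s, t) = \ell(s) + \sum_r b_r e^{-\pi^2r^2t/2}\sin\pi rs
	\]
	such that $w(\cdot, 0)$ takes values in $e_k(\rset)$ and $|e_k^{-1}(w(\cdot, 0)) - \gamma|\le\epsilon$.
	As $w_t = \frac12 w_{ss}$, the maximum principle keeps $w$ in a compact subset of $e_k(\rset)$.
	Thus $u := e_k^{-1}(w)$ has bounded derivatives of every order on $[0, 1]\times[0, +\infty)$ and satisfies
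	\[
		u_t = \tfrac12 u_{ss} + \tfrac k2 u_s^2, \qquad u(0, t) = x, \qquad u(1, t) = y .
	\]

	Put $\delta = 1/N$ and $u_\pm = u(s\pm\delta, t)$.
	Since $M$ commutes with translations, \eqref{eq:taylor} gives
	\[
		M(u_-, u_+) = \frac{u_- + u_+}2 + \frac k2\Bigl(\frac{u_+ - u_-}2\Bigr)^2 + O(\delta^3)
		= u(s, t + \delta^2) + O(\delta^3)
	\]
	uniformly in $\delta\le s\le 1 - \delta$ and $t\ge0$.
	By \eqref{eq:lip} and induction on~$n$,
	\[
		\max_j\, \bigl|z_j^n - u(j/N, n/N^2)\bigr| \le \epsilon + CnN^{-3},
	\]
	where $C$ does not depend on $n$ or~$N$.
	Take $n = \lfloor N^{5/2}\rfloor$ and $j = \lfloor s_0N\rfloor$.
	As $N\to\infty$, we have $nN^{-3}\to0$ and $n/N^2\to\infty$, whence
	\[
		u(j/N, n/N^2)\to e_k^{-1}(\ell(s_0)) = E_k^\lambda(x, y).
	\]
	The numbers $z_j^n$ do not depend on $\epsilon$, so they converge to the same limit.
\end{proof}

The third lemma is an inequality of Minkowski type.
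Such inequalities are classical in the theory of means (cf.~\cite{Lo}).

\begin{lemma}
	\label{lm:interchange}
	Let $k$ be finite and $k\le k_-$.
	Then $g'\circ e_k^{-1}$ is convex, and for any matrix $(x_{ij})$ and weights $(\lambda_i)$, $(\pi_j)$
	\begin{equation}
		\label{eq:interchange}
		m^\lambda\bigl((E_k^\pi(x_{i\bullet}))_i\bigr) \le E_k^\pi\bigl((m^\lambda(x_{\bullet j}))_j\bigr).
	\end{equation}
\end{lemma}

\begin{proof}
	Translating $\rho$, we see that $g_\rho'''\ge kg_\rho''$ everywhere.
	Hence $e^{-kx}g_\rho''(x)$ is nondecreasing, i.e., $g_\rho'\circ e_k^{-1}$ is convex.
	When the support of $\rho$ shrinks to $0$ from the right, $g_\rho'\to g'$ pointwise.
	Thus $g'\circ e_k^{-1}$ is convex, and in particular $g'$ is continuous.

	Let $y_j = m^\lambda(x_{\bullet j})$ and $y = E_k^\pi((y_j)_j)$.
	The numbers $\tilde\pi_j = \pi_je^{k(y_j - y)}$ sum to~$1$, and $E_k^\pi(x_{i\bullet}) - y = E_k^{\tilde\pi}((x_{ij} - y_j)_j)$.
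	By Jensen's inequality,
	\[
		\sum_i\lambda_i\, g'\bigl(E_k^\pi(x_{i\bullet}) - y\bigr)
		\le \sum_j\tilde\pi_j\sum_i\lambda_i\, g'(x_{ij} - y_j) = 0 .
	\]
	Since $g'$ is strictly increasing, the left-hand side of \eqref{eq:interchange} is at most~$y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
	For positive weights $E_k^\lambda(x)$ is continuous in $k\in[-\infty, +\infty]$.
	Since $\A$ is closed, the first statement follows from Lemma~\ref{lm:heat}.

	For the second one it suffices to consider $k < k_-$, in which case $k_-$ is finite.
	By \eqref{eq:interchange}, the closed set $\{(x, y, z)\colon z\le E_{k_-}(x, y)\}$ is preserved by $g$-means applied coordinatewise.
	It is also preserved by adding a constant to all coordinates, and hence by every element of~$\A$.
	It contains the points $(0, 1, z_0)$ and $(1, 0, z_0)$, where $z_0 = E_{k_-}(0, 1)$.
	If $E_k$ belonged to $\A$, applying it to these points would give $E_{k_-}(0, 1)\le E_k(0, 1)$.
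	But $E_k(0, 1)$ is strictly increasing in~$k$.
\end{proof}

\section{Convex location families}
\label{sec:location}

From now on, ``closed under $E_k$'' means closed under $E_k^\lambda$ for all weights.

\begin{theorem}
	\label{thm:necessary}
	All $g$-convex location families are closed under $E_k$ if and only if $k\in I_g$.
\end{theorem}

\begin{proof}
	For $k\in I_g$ this follows from Theorem~\ref{thm:scalar}.
	For $k < k_-$ consider the family defined by
	\[
		q(\tfrac12)\le E_{k_-}\bigl(q(\tfrac16+) + 1,\ q(\tfrac56+) - 1\bigr).
	\]
	It is a location family by \eqref{eq:weak} and is $g$-convex by \eqref{eq:interchange}.
	With $z_0$ as in the preceding proof, it contains the uniform measures on $\{-1, z_0, 2\}$ and $\{0, z_0, 1\}$, but not their $E_k$-mean.
	The case $k > k_+$ follows by reflection.
\end{proof}

If $I_g = \{k\}$, any measures $q_1, \dots, q_n$ lie in the $g$-convex family $\{E_k^\lambda(q_1, \dots, q_n) + c\}$, which depends on $n$ parameters.
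No other cost has such models.

\begin{theorem}
	\label{thm:dimension}
	Suppose that $I_g$ is not a point.
	Let a $g$-convex location family $\M$ contain $q$ and $\tilde q$ such that $\tilde q - q$ takes infinitely many values.
	Then $\M$ contains homeomorphic images of simplices of every dimension.
\end{theorem}

\begin{proof}
	Choose finite nonzero $k, l\in I_g$ such that $\alpha = k/l$ is not an integer, and put $U = e^{l(\tilde q - q)}$.
	By Theorem~\ref{thm:necessary} the set $\{e^{kr}\colon r\in\M\}$ is a convex cone.
	Taking $r = E_l(q, \tilde q + c)$, we see that it contains $e^{kq}(1 + aU)^\alpha$ for all $a > 0$.

	Let $U_1, \dots, U_n$ be distinct values of~$U$.
	If $\sum_j\beta_j(1 + aU_j)^\alpha = 0$ for all $a > 0$, then expansion at $a = 0$ gives $\sum_j\beta_jU_j^i = 0$ for all $i\ge0$, whence $\beta = 0$.
	Thus the cone contains $n$ linearly independent functions.
	Their convex hull is a simplex, which is mapped into $\M$ continuously and injectively by $k^{-1}\log$.
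\end{proof}

The assumption on $q$ and $\tilde q$ holds whenever the supports of both measures are intervals and the measures are not translates of each other.

To describe families by inequalities we use the following separation lemma.

\begin{lemma}
	\label{lm:separation}
	Let a location family $\M$ be closed under $\max$ and under $E_k$, where $-\infty\le k < +\infty$.
	If $k = -\infty$, then $\M$ is defined by a collection of inequalities
	\begin{equation}
		\label{eq:two}
		q(t)\le c + q(s+).
	\end{equation}
	If $k$ is finite, then $\M$ is defined by a collection of inequalities
	\begin{equation}
		\label{eq:many}
		q(t)\le c + E_k^\pi\bigl(q(t_1+), \dots, q(t_N+)\bigr).
	\end{equation}
\end{lemma}

\begin{proof}
	Given $\nu\notin\M$, we must find such an inequality that holds on $\M$ and fails for~$\nu$.
	There are continuity points $t_1, \dots, t_N$ of $q_\nu$ such that $y := (q_\nu(t_j))_j$ lies outside the closure $K\subset\rset^N$ of $\{(q(t_j))_j\colon q\in\M\}$.
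	Indeed, otherwise some sequence in $\M$ would converge to $q_\nu$ on a countable dense set of continuity points, and $\nu$ would belong to~$\M$.

	The set $K$ is closed under addition of constants, $\max$, and~$E_k$.
	Hence $\{x\in K\colon x\le y\}$ is nonempty and has a greatest element~$\hat y$.
	Since $y\notin K$, there are $i$ and $\delta > 0$ with $\hat y_i < y_i - \delta$.
	Therefore no point of
	\[
		D := \{x\in K\colon x_i\ge y_i - \delta\}
	\]
	satisfies $x\le y$.
	Note that any $x\in K$ is moved into $D$ by adding the constant $y_i - \delta - x_i$.

	Let $k = -\infty$.
	There is an index $j$ such that $x_j > y_j$ on~$D$; otherwise the minimum of $N$ suitable points of $D$ would be a point of $D$ lying below~$y$.
	It follows that $x_i - x_j\le y_i - y_j - \delta$ on~$K$.

	Let $k$ be finite.
	The coordinatewise image $e_k(D)$ is convex and does not meet the orthant $\{w\in\rset^N\colon w\le e_k(y)\}$.
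	A functional separating these sets has nonnegative coefficients, which we normalize to weights~$\pi$.
	Then $E_k^\pi(x)\ge E_k^\pi(y)$ on $D$, and so $x_i - E_k^\pi(x)\le y_i - E_k^\pi(y) - \delta$ on~$K$.

	In both cases the inequality obtained fails at~$y$.
	Passing to right limits in the right-hand side, as in \eqref{eq:two} or \eqref{eq:many}, keeps it valid on $\M$ and changes nothing for~$\nu$.
\end{proof}

\begin{theorem}
	\label{thm:unbounded}
	Suppose that $I_g$ is unbounded.
	Then a location family is $g$-convex if and only if it is closed under $E_k$ for all $k\in I_g$.
	The $g$-convex location families are exactly the nonempty families defined by collections of
	\begin{enumerate}
		\item inequalities \eqref{eq:two}, if $I_g = [-\infty, +\infty]$;
		\item inequalities \eqref{eq:many}, if $I_g = [k, +\infty]$ with $k$ finite;
		\item inequalities $q(t+)\ge c + E_k^\pi(q(t_1), \dots, q(t_N))$, if $I_g = [-\infty, k]$ with $k$ finite.
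	\end{enumerate}
\end{theorem}

\begin{proof}
	Case (3) is the mirror image of case~(2).
	In cases (1) and~(2), $g$-convexity implies closedness under the exponential means by Theorem~\ref{thm:necessary}, and the latter gives the inequalities by Lemma~\ref{lm:separation}.

	Conversely, these inequalities are invariant under translations and survive weak limits by \eqref{eq:weak}.
	Right limits commute with the continuous functions~$m^\lambda$.
	Hence barycenters preserve \eqref{eq:two}, because $m^\lambda$ is monotone and commutes with translations.
	They preserve \eqref{eq:many} by the same properties together with \eqref{eq:interchange}.
\end{proof}

\begin{remark}
	In case (1) averaging retains only bounds on interquantile ranges.
	For example, let $q_0$ be the standard Gaussian quantile function.
	The smallest $g$-convex location family containing $\sigma_1q_0$ and $\sigma_2q_0$, where $0\le\sigma_1 < \sigma_2$, consists of all $T(q_0)$ with $T$ Lipschitz and $\sigma_1\le T'\le\sigma_2$.
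\end{remark}

The first statement of Theorem~\ref{thm:unbounded} is trivially true when $I_g$ is a point.
To see that it extends no further we need an estimate, which is proved in the Appendix.

\begin{lemma}
	\label{lm:third}
	For $0 < K < +\infty$, let $\mathcal F$ be the smallest set of functions on $\rset$ that contains $0$ and the identity and is closed under addition of constants and under $E_k$ for $|k|\le K$.
	Then every $f\in\mathcal F$ is smooth and nondecreasing, and $|f'''|\le4K^2$.
\end{lemma}

\begin{theorem}
	\label{thm:bounded}
	For every compact interval $I\subset\rset$ of positive length there exist a smooth cost $g$ with $I_g = I$ and a location family that is closed under $E_k$ for all $k\in I$ but is not $g$-convex.
\end{theorem}

\begin{proof}
	Let $I\subset[-K, K]$ and let $\M$ be the weak closure of $\{f(q_0)\colon f\in\mathcal F\}$, with $q_0$ Gaussian as above.
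	It is a location family closed under $E_k$ for $k\in I$.
	If $f$ is smooth and $f(q_0)\in\M$, then $f$ is a pointwise limit of elements of~$\mathcal F$.
	Passing to the limit in third differences, we get $|f'''|\le4K^2$.

	Choose a smooth function $r$ with range $I$ and $r'(0) > 54K^2$, and define $g$ by $g(0) = g'(0) = 0$ and $g''(x) = \exp\int_0^xr$.
	Then $I_g = I$.
	The barycenter of $0\in\M$ and $q_0\in\M$ with the weights $\frac23$, $\frac13$ is $f(q_0)$, where the smooth function $f$ solves $2g'(-f(u)) + g'(u - f(u)) = 0$.
	Expansion at $u = 0$ gives
	\[
		f(u) = \tfrac13u + \tfrac19g'''(0)\,u^2 + \tfrac1{81}g''''(0)\,u^3 + O(u^4).
	\]
	Thus $f'''(0) = \frac2{27}\bigl(r'(0) + r(0)^2\bigr) > 4K^2$, and the barycenter is not in~$\M$.
\end{proof}

We do not have an explicit description of all $g$-convex location families when $I_g$ is a bounded interval of positive length.
The results of the next two sections hold without this restriction.

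\section{Shape families and weak density of iterated barycenters}
\label{sec:shape}

By Lemma~\ref{lm:interchange} with $k = 0$, the inequality $k_-\ge0$ implies that $g'$ is convex.
The converse is clear from Definition~\ref{def:range}.
Likewise $g'$ is concave if and only if $k_+\le0$.
Hence $g'$ is neither convex nor concave exactly when $k_- < 0 < k_+$.

\begin{theorem}
	\label{thm:shape}
	A shape family $\M$ is $g$-convex if and only if the following holds.
	\begin{enumerate}
		\item For quadratic $g$: the set of quantile functions $\M$ is convex.
		\item For $g'$ convex but not affine: $\M$ is defined by a collection of inequalities
		\begin{equation}
			\label{eq:skew}
			q(t)\le\sum_{1\le j\le N}\pi_j\,q(t_j+), \qquad \pi_j\ge0,\quad \sum_j\pi_j = 1 .
		\end{equation}
		\item For $g'$ concave but not affine: $\M$ is defined by a collection of the mirror inequalities $q(t+)\ge\sum_j\pi_j\,q(t_j)$.
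		\item For $g'$ neither convex nor concave: $\M$ consists of all quantile functions that are constant on each interval of a fixed, possibly empty, collection of intervals $(s, t]\subset(0,1)$.
	\end{enumerate}
\end{theorem}

\begin{proof}
	Case (1) restates the definition, and (3) is the mirror image of~(2).
	The conditions in (2) and (4) are sufficient: barycenters preserve \eqref{eq:skew} by \eqref{eq:interchange} with $k = 0$, and they preserve constancy on an interval.

	Now let $\M$ be $g$-convex.
	We have $\sigma^{-1}E_k^\lambda(\sigma x) = E_{\sigma k}^\lambda(x)$.
	By Theorem~\ref{thm:necessary} and scale invariance, $\M$ is closed under $E_{\sigma k}$ for all finite $k\in I_g$ and $\sigma > 0$.
	Letting $\sigma\to0$ or $\sigma\to\infty$, we find that it is closed under $E_0$, under $\max$ if $k_+ > 0$, and under $\min$ if $k_- < 0$.

	Lemma~\ref{lm:separation} thus describes $\M$ by inequalities \eqref{eq:many} with $k = 0$ in case~(2), and by inequalities \eqref{eq:two} in case~(4).
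	Apply one of them to $\sigma q$ with $q\in\M$.
	The limit $\sigma\to0$ shows that $c\ge0$, and the limit $\sigma\to\infty$ shows that the inequality holds on $\M$ with $c = 0$.
	Hence all the constants can be taken to be zero.
	Finally, the inequality $q(t)\le q(s+)$ is vacuous for $t\le s$, and for $s < t$ it says that $q$ is constant on $(s, t]$.
\end{proof}

\begin{remark}
	The proof shows that for any nonquadratic cost a $g$-convex shape family containing the Gaussian $q_0$ also contains $\max(q_0, -1)$ or $\min(q_0, 1)$.
	These measures are neither symmetric nor unimodal.
	So no nonquadratic cost preserves symmetry, unimodality, or log-concavity.
\end{remark}

\begin{remark}
	Measures with a nonincreasing density, with a possible atom at the left endpoint, are those with convex~$q$.
	This family is defined by inequalities \eqref{eq:skew} and is not closed under $\min$, so it is $g$-convex if and only if $g'$ is convex.
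	Similarly, measures with increasing failure rate, for which $q(1 - e^{-x})$ is concave in $x > 0$, form a $g$-convex family if and only if $g'$ is concave.
	Both are defined by van Zwet's convex transform order~\cite{vZ}.
\end{remark}

For $\mu\in\PR$ denote by $\mathcal H(\mu)$ the smallest $g$-convex set containing the location--scale family $\{\sigma q_\mu + c\colon\sigma > 0,\ c\in\rset\}$.
It consists of the measures obtained from this family by taking barycenters finitely many times.
It is invariant under translations.
If $g$ is not homogeneous, barycenters need not commute with dilations, so Theorem~\ref{thm:shape} does not apply to it directly.

\begin{theorem}
	\label{thm:dense}
	Let $\mu$ have no atoms.
	Then $\mathcal H(\mu)$ is weakly dense in $\PR$ if and only if $g'$ is neither convex nor concave.
\end{theorem}

\begin{proof}
	The function $q_\mu$ is strictly increasing.
	Suppose that $g'$ is convex.
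	Choose continuity points $t_1 < t < t_2$ of $q_\mu$ and positive weights with $q_\mu(t) = \pi_1q_\mu(t_1) + \pi_2q_\mu(t_2)$.
	The corresponding inequality \eqref{eq:skew} defines a proper $g$-convex shape family containing $\mu$, so $\mathcal H(\mu)$ is not dense.
	The case of concave $g'$ follows by reflection.

	Now let $k_- < 0 < k_+$, and fix $k > 0$ with $[-k, k]\subset I_g$.
	The weak closure $\M$ of $\mathcal H(\mu)$ is a $g$-convex location family that contains the constants.
	By Theorem~\ref{thm:necessary} it is convex and closed under $E_{\pm k}$.
	Consider the convex cone
	\[
		\mathcal R := \{q\colon\sigma q\in\M\text{ for all }\sigma\ge0\}\subset\M,
	\]
	which contains $q_\mu$ and the constants.
	If $q, \tilde q\in\mathcal R$, then for all $\sigma\ge0$ and $n\ge1$
	\[
		E_{\pm nk}(\sigma q, \sigma\tilde q)
		= \frac1n E_{\pm k}(n\sigma q, n\sigma\tilde q) + \Bigl(1 - \frac1n\Bigr)\cdot0\ \in\ \M .
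	\]
	As $n\to\infty$, these functions converge uniformly to $\sigma\max(q, \tilde q)$ and $\sigma\min(q, \tilde q)$.
	Thus $\mathcal R$ is closed under $\max$ and $\min$.

	Given $t_1 < \dots < t_N$, put $a_j = q_\mu(t_j)$.
	The cone $\mathcal R$ contains all functions
	\begin{equation}
		\label{eq:ramps}
		c + \sum_{1\le j < N}\beta_j\min\bigl(\max(q_\mu, a_j), a_{j + 1}\bigr), \qquad c\in\rset,\quad\beta_j\ge0 .
	\end{equation}
	Since $a_1 < \dots < a_N$, the coefficients can be chosen so that \eqref{eq:ramps} agrees with any given quantile function at $t_1, \dots, t_N$.
	Letting these points exhaust a countable dense set, we obtain $\M = \PR$.
\end{proof}

\begin{remark}
	If $g$ is even, then $g'$ is odd, and it can be convex or concave only when it is linear.
	Thus density holds for every even nonquadratic cost, for instance for $x^2 + \epsilon x^4$ with any $\epsilon > 0$.
	For $\epsilon = 0$ the set $\mathcal H(\mu)$ is the original two-parameter family.
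\end{remark}

\section{Density of iterated barycenters\\ with respect to the transportation cost~$J$}
\label{sec:strong}

We now impose the growth condition of \cite{KS}: for some $A, B\ge0$ and all $x, y\in\rset$
\begin{equation}
	\label{eq:growth}
	g(x - y)\le A + B\bigl(g(x) + g(y)\bigr).
\end{equation}
Under this condition $\PR$ splits into the classes $C(\nu) = \{\mu\colon J(\mu, \nu) < +\infty\}$.
Each class carries a topology $\tau_J$, in which $\mu_n\to\mu$ means $J(\mu_n, \mu)\to0$.

\begin{lemma}
	\label{lm:strong}
	Let $\mathcal H\subset C(\nu)$ be $g$-convex and invariant under translations.
	Then its $\tau_J$-closure is closed under every $\Phi\in\A$.
\end{lemma}

\begin{proof}
	Put $G(x) = g(x) + g(-x)$.
	Condition \eqref{eq:growth} gives $g(-x)\le A + Bg(x)$ and $g(2x)\le A + BG(x)$.
	By iteration, for each $\sigma > 0$ there are constants such that
	\begin{equation}
		\label{eq:doubling}
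		G(\sigma x)\le A_\sigma + B_\sigma g(x).
	\end{equation}
	Hence $\mu\in C(\nu)$ if and only if $q_\mu - q_\nu$ lies in the Orlicz space $L^G(0, 1)$, and dominated a.e.\ convergence in this space implies convergence in norm.
	If $\int g(f_n)\to0$, then $f_n\to0$ in measure and the functions $g(f_n)$ are uniformly integrable.
	By \eqref{eq:doubling}, $\int G(\sigma f_n)\to0$ for every~$\sigma$, i.e., $f_n\to0$ in norm.
	The converse is immediate, so $\tau_J$ is the topology induced by the norm of~$L^G$.

	For $\Phi\in\A$ and $q_1, \dots, q_n\in C(\nu)$, inequality \eqref{eq:lip} yields
	\begin{equation}
		\label{eq:dominated}
		|\Phi(q_1, \dots, q_n) - q_1 - \Phi(0)|\le\sum_i|q_i - q_1|\in L^G .
	\end{equation}
	Thus $\Phi$ acts on $C(\nu)$, and by \eqref{eq:lip} it acts continuously.
	The closure of $\mathcal H$ is therefore closed under all expressions.
	If expressions $\Phi_l$ converge to $\Phi$ pointwise, then $\Phi_l(q_1, \dots, q_n)\to\Phi(q_1, \dots, q_n)$ in $\tau_J$ by \eqref{eq:dominated} and dominated convergence.
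\end{proof}

\begin{theorem}
	\label{thm:strong}
	Assume \eqref{eq:growth} and let $\mu\in C(\delta_0)$ have no atoms.
	Then $\mathcal H(\mu)$ is $\tau_J$-dense in $C(\delta_0)$ if and only if $g'$ is neither convex nor concave.
\end{theorem}

\begin{proof}
	By \eqref{eq:doubling} and \eqref{eq:dominated}, $\mathcal H(\mu)\subset C(\delta_0)$.
	Convergence in $\tau_J$ implies weak convergence, and $C(\delta_0)$ is weakly dense in $\PR$.
	So necessity follows from Theorem~\ref{thm:dense}.

	For sufficiency let $\M$ be the $\tau_J$-closure of $\mathcal H(\mu)$.
	It contains each constant $c$, as the limit of $\sigma q_\mu + c$ when $\sigma\to0$.
	By Lemma~\ref{lm:strong} and Theorem~\ref{thm:scalar} it is convex and closed under $E_{\pm k}$ for some $k > 0$.
	The proof of Theorem~\ref{thm:dense} derives from these properties, using only uniform limits, that $\M$ contains the functions \eqref{eq:ramps}.
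	Those that interpolate a bounded quantile function converge to it boundedly and a.e., hence in~$\tau_J$.
	Finally, every element of $C(\delta_0)$ is the $\tau_J$-limit of its truncations.
\end{proof}

In particular, for $1 < p < \infty$ and $p\ne2$, iterated $p$-Wasserstein barycenters of Gaussian measures are dense in the $p$-Wasserstein space over~$\rset$.

\appendix

\section*{Appendix: Proof of the third derivative estimate}

\begin{proof}[Proof of Lemma~\ref{lm:third}]
	We show by induction that every $f\in\mathcal F$ satisfies
	\begin{equation}
		\label{eq:invariants}
		0\le f'\le1, \qquad |f''|\le Kf'(1 - f'), \qquad Q(f)\le4K^2,
	\end{equation}
	where $Q(f) := |f'''| + (f'')^2 + 4K^2(f')^2$.
	These bounds hold for $0$ and for the identity, and they are not affected by adding constants.

	Let $f = E_k^\lambda(f_1, \dots, f_n)$, where $|k|\le K$ and all $f_i$ satisfy \eqref{eq:invariants}.
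	The weights $w_i = \lambda_ie^{k(f_i - f)}$ sum to $1$ and satisfy $w_i' = kw_i(f_i' - f')$.
	Denote the average with these weights by $\langle\cdot\rangle$.
	Put $a_i = f_i'$, $b_i = f_i''$, $c_i = f_i'''$, and let $V$ and $W$ be the variances of $a$ and~$b$.
	Differentiation gives
	\begin{gather*}
		f' = \langle a\rangle, \qquad f'' = \langle b\rangle + kV, \\
		f''' = \langle c\rangle + 3k\operatorname{cov}(a, b) + k^2\bigl\langle(a - \langle a\rangle)^3\bigr\rangle .
	\end{gather*}
	The first bound in \eqref{eq:invariants} is immediate.
	The second one follows from
	\[
		|f''|\le K\langle a(1 - a)\rangle + KV = Kf'(1 - f').
	\]
	Further, $|b_i|\le K/4$, $V\le1/4$, the third central moment of $a$ is at most $V$ in absolute value, and $3K|\operatorname{cov}(a, b)|\le W + \frac94K^2V$.
	Therefore
	\begin{align*}
		|f'''| &\le \langle|c|\rangle + W + \tfrac{13}4K^2V, \\
		(f'')^2 &\le \langle b^2\rangle - W + \tfrac34K^2V, \\
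		4K^2(f')^2 &= 4K^2\langle a^2\rangle - 4K^2V .
	\end{align*}
	Adding these relations, we get $Q(f)\le\sum_iw_iQ(f_i)\le4K^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} M.~Agueh and G.~Carlier, \emph{Barycenters in the Wasserstein space}, SIAM J. Math. Anal. \textbf{43} (2011), 904--924.

\bibitem{Al} P.~Aldrigo, \emph{On the closure under barycenters of location-scatter families with a normalized generator}, arXiv:2610.32446 (2026).

\bibitem{BS} G.~Barles and P.~E. Souganidis, \emph{Convergence of approximation schemes for fully nonlinear second order equations}, Asymptotic Anal. \textbf{4} (1991), 271--283.

\bibitem{BM} B.~Beauzamy and B.~Maurey, \emph{Points minimaux et ensembles optimaux dans les espaces de Banach}, J. Funct. Anal. \textbf{24} (1977), 107--139.

\bibitem{Ch} S.~Chatterjee, \emph{Universality of deterministic KPZ}, arXiv:2102.13131 (2021).

\bibitem{DE} W.~Davis and P.~Enflo, \emph{Contractive projections on $\ell_p$ spaces}, in: Analysis at Urbana~I, London Math. Soc. Lecture Note Ser. \textbf{137}, Cambridge Univ. Press, 1989.

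\bibitem{En} P.~Enflo, \emph{Contractive projections onto subsets of $L^p$-spaces}, in: Function Spaces, Lecture Notes in Pure and Appl. Math. \textbf{136}, Dekker, 1992.

\bibitem{Ge} C.~Genest, \emph{Vincentization revisited}, Ann. Statist. \textbf{20} (1992), 1137--1142.

\bibitem{KL} A.~Kami\'nska and G.~Lewicki, \emph{Contractive and optimal sets in modular spaces}, Math. Nachr. \textbf{268} (2004), 74--95.

\bibitem{KS} A.~Kroshnin and A.~Sobolevski, \emph{Fr\'echet barycenters and a law of large numbers for measures on the real line}, arXiv:1512.08421 (2015).

\bibitem{Lo} L.~Losonczi, \emph{Subadditive Mittelwerte}, Arch. Math. \textbf{22} (1971), 168--174.

\bibitem{Na} M.~Nagumo, \emph{\"Uber eine Klasse der Mittelwerte}, Japan. J. Math. \textbf{7} (1930), 71--79.

\bibitem{Pr} J.~W. Pratt, \emph{Risk aversion in the small and in the large}, Econometrica \textbf{32} (1964), 122--136.

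\bibitem{TR} E.~A.~C. Thomas and B.~H. Ross, \emph{On appropriate procedures for combining probability distributions within the same family}, J. Math. Psych. \textbf{21} (1980), 136--152.

\bibitem{Vi} S.~B. Vincent, \emph{The function of the vibrissae in the behavior of the white rat}, Behavior Monographs \textbf{1} (1912), no.~5.

\bibitem{ZM} M.~Zobel and A.~Munk, \emph{Structure preservation of $2$-Wasserstein barycenters on the real line with applications to log-concave distributions}, arXiv:2611.30633 (2026).

\bibitem{vZ} W.~R. van Zwet, \emph{Convex Transformations of Random Variables}, Mathematical Centre Tracts \textbf{7}, Amsterdam, 1964.

\end{thebibliography}

\end{document}
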